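# Robust linear regression from erasure tolerance: a deterministic method for almost linearly many randomly located outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact recovery of a vector from $M$ linear observations. Each observation is independently open to corruption with probability $p$, the corrupted values are arbitrary, and the other observations are exact. The data are rational. The only assumption on the sampling matrix is that it keeps full column rank with probability at least $3/4$ when each row is deleted with a given probability $q\ge 1/M$. We give a deterministic polynomial-time algorithm that recovers the vector with probability at least $1-2/M-\sqrt p$ whenever
$$p\le \exp\big(-C(\log M)^{4/5}(\log (10/q))^{1/5}\big).$$
The constant $C$ and the degree of the polynomial are absolute. Thus $M^{1-o(1)}$ random outliers can be corrected efficiently exactly when $M^{1-o(1)}$ random erasures can be corrected. We also show that a reweighted least absolute deviations fit corrects any rate $p<1/2$ when $1-q\le c(1-2p)^2/\log M$, for an absolute constant $c>0$.

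*Keywords:* Robust linear regression; sparse noise; erasures; greedy method; exact recovery

## 1. Introduction

In regression with sparse noise, one observes
$$b=Ax^*+e^*,\qquad \operatorname{supp}(e^*)\subseteq S, \tag{1}$$
and wants to find $x^*\in\mathbb R^N$. The $M\times N$ sampling matrix $A$ is known, and the set $S$ is not. The classical estimator is Least Absolute Deviations (LAD),
$$\min_x\|b-Ax\|_1. \tag{2}$$
For a Gaussian matrix with $M/N$ large, LAD corrects a constant fraction of the observations [2, 3].

Sun, Cheng and Jiang [1] studied a greedy alternative, which repeatedly discards the observation with the largest residual and refits by least squares; see also [4]. They proved recovery from $s$ outliers under the condition
$$\frac{\sigma_{\min}^2(A)}{\|A\|}>\sqrt{s+1}\,\max_{\|v\|=1,\ |\operatorname{supp}(v)|\le s+1}\|A^\top v\|. \tag{3}$$
Their motivating example is salt-and-pepper noise, whose locations are random. We ask how much of a condition such as (3) is needed for randomly located noise.

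One condition cannot be avoided: recovery must be possible when $S$ is revealed. Call a set *$q$-random* if it contains each index independently with probability $q$. Call $A$ *$q$-tolerant* if, with probability at least $3/4$, it still has rank $N$ after a $q$-random set of rows is deleted. This says nothing about conditioning, coherence or leverage.

Much less is known for general matrices than for Gaussian ones. The standard results for random supports assume incoherence [5]. Prange's method [6] guesses $N$ clean rows, and at $M=2N$ it handles $O(\log M)$ outliers in polynomial time. For binary codes it is still essentially the best general method without preprocessing [7]. Diakonikolas, Park and Tzamos [8] showed that the real numbers allow more. For rows sampled in general position, LAD after a Forster transform corrects any rate $p<1/2$, using $\widetilde O(N^3/(1-2p)^2)$ rows. Chandrasekaran, Meka and Stavropoulos [9] treat sparse regression with an arbitrary design and a random support, but they bound the prediction error and do not give exact recovery. We know of no published polynomial-time guarantee that covers all matrices in general position with $M=2N$ and more than $O(\log M)$ outliers.

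Our main result, Theorem 3.10, shows that tolerance alone suffices. Let $A$ and $b$ be rational, and let $A$ be $q$-tolerant for a given $q\ge1/M$. If $S$ is $p$-random and
$$p\le \exp\big(-C(\log M)^{4/5}(\log (10/q))^{1/5}\big), \tag{4}$$
then a deterministic polynomial-time algorithm finds $x^*$ with probability at least $1-2/M-\sqrt p$. The values of $e^*$ may be chosen after $S$ is drawn. The condition number of $A$ does not enter (4), and it affects the running time only through the input length. The polynomial has a large degree, so the result is theoretical. We do not treat additional dense noise.

Several ingredients have antecedents.

- The rescaling is a subspace version of Forster's transform, with a determinant potential as in [10, 11, 12].
- Enlarged dictionaries for ill-conditioned designs appear in [13].
- Alternating weighted $\ell_1$ minimization with support estimation appears in [14, 15].
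- The splitting of random errors into small connected pieces is used for quantum codes in [16, 17].
- Lemma 3.9 follows Talagrand's argument for sampling subspaces of $\ell_1$ [18, 19].

What we add is that every tolerant matrix has, after rescaling, a graph of small degree that contains all its strong correlations among small sets of columns. We also give an iteration on this graph that reaches exact recovery without accumulating wrongly selected indices.

Section 2 describes the method, and Section 3 analyzes it. Section 4 gives comparisons and applications, including the result for constant rates. Section 5 concludes.

**Notations.** Throughout, $M\ge2$ and logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a vector $h$, the vector $h_K$ agrees with $h$ on $K$ and vanishes elsewhere. For the matrix $F$ defined below, $F_K$ is the submatrix of columns indexed by $K$, $V_K$ is their span, and $P_K$ is the orthogonal projection onto $V_K$. A set $K$ is *independent* if these columns are linearly independent. The bit length of the input $(A,b,q)$ is $L$.

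## 2. The rescaling and selection methodology

Like the method of [1], ours maintains a set of suspected observations and works with the least squares residual. Let $F$ be an integer matrix that is a positive multiple of $I-A(A^\top A)^{-1}A^\top$. Then $\ker F=\operatorname{range}A$, and
$$y:=Fb=Fe^*.$$
Deleting the rows in $T$ preserves the rank of $A$ exactly when $T$ is independent. These facts remain true if $F$ is multiplied on the left by an invertible matrix.

The difficulty is that a few columns of $F$ may nearly cancel. Their combination can be tiny, and it need not be correlated with any of those columns. We therefore work with small sets of columns.

Let $t$ be the least integer $t\ge4$ with $(10/q)^{t^5}\ge M$, and put
$$\tau=2t,\qquad \eta=\tau^{-11},\qquad \beta=2(10/q)^\tau,\qquad R=6\tau^2. \tag{5}$$
Two sets $K,K'$ are *linked* if $\operatorname{tr}(P_KP_{K'})>\eta^2$. *Clusters* are defined recursively. Every singleton is a cluster. The union of two disjoint linked clusters is a cluster if it has at most $\tau$ elements.

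---

**Algorithm 1** Rescaling

**for** $j=1,\dots,\tau$

1. List the clusters of size $j$. Distribute them, by first fit, into classes of pairwise disjoint sets.
2. For each class, form $Q=\sum P_K$, summed over the class.
3. If some $\|Q\|>\beta$, find a nonzero integer vector $u$ with $\|u\|_\infty\le100M$ and $u^\top Qu\ge0.9\|Q\|\|u\|^2$. Replace $F$ by $\big(I-\frac{uu^\top}{2\|u\|^2}\big)F$ and restart from $j=1$.

**end for**

---

The vector $u$ is found deterministically by running the power method from each coordinate vector and rounding. The definitions below use the final $F$ and $y=Fb$.

**The graph.** Join two distinct indices if they belong to linked clusters, which may be the same cluster. Distances $d(\cdot,\cdot)$ and balls $\mathbb B(i,r)$ refer to this graph. The *components* of a set are those of its induced subgraph. A cluster with at least two elements has a nonzero span, so it is linked to itself and is a clique. Clusters at distance at least $2$ are unlinked.

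**The atoms.** For each cluster $K$, choose a rational orthogonal basis of $V_K$ with norms in $[1/2,1]$. These vectors $u_1,\dots,u_n$ are the *atoms*. Let $K_\alpha$ be the cluster of $u_\alpha$, and fix a rational vector $c_\alpha$ supported on $K_\alpha$ with $Fc_\alpha=u_\alpha$. Atoms of unlinked clusters satisfy $|\langle u_\alpha,u_{\alpha'}\rangle|\le\eta$.

Suppose the components of a set $U$ have at most $\tau$ elements. Start from its singletons and merge linked parts, in a fixed order, for as long as possible. This partitions $U$ into pairwise unlinked clusters. Let $J(U)$ be the set of their atoms.

**The fit.** Given the suspected set $U$, we put $J=J(U)$ and solve the linear program
$$\min_g\ \|g_{J^c}\|_1+\tau^{-2}\|g_J\|_1\quad\text{subject to}\quad\sum_\alpha g_\alpha u_\alpha=y. \tag{6}$$

**The selection.** Define the local sums and the scores
$$X_B(g)=\sum_{\alpha:\,d(K_\alpha,B)\le1}g_\alpha u_\alpha,\qquad m_j=\max_{\substack{W\ni j\text{ connected}\\ |W|\le\tau}}\|P_WX_W(g)\|. \tag{7}$$
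For $\theta\ge0$, divide $\{j:m_j>\theta\}$ into classes. Two points are in the same class if a chain inside this set joins them with steps of length at most $\tau$. A *block* is such a class, for any $\theta\ge 0$, whose diameter is at most $R$.

If two blocks are within distance $\tau$, the one with the larger threshold is contained in the other. Hence distinct maximal blocks are at distance greater than $\tau$.

---

**Algorithm 2** Selection and refitting

**Initialization:** run Algorithm 1, and set $U^0=\emptyset$.

**for** $k=0,1,2,\dots$

1. Let $g$ solve (6) with $J=J(U^k)$.
2. If $\operatorname{supp}(g)\subseteq J$, put $e=\sum g_\alpha c_\alpha$, return the solution of $Ax=b-e$, and stop.
3. In each maximal block $B$, choose $U_B\subseteq B$ with $|U_B|\le t$ that maximizes $\|P_{U_B}X_B(g)\|$.
4. Set $U^{k+1}=\bigcup_BU_B$.

**end for**

---

The next lemma shows that the rescaling ends. Random erasures appear only in its proof.

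**Lemma 2.1.** *If $A$ is $q$-tolerant, Algorithm 1 changes $F$ at most $\sum_i\log\max(1,\|F_i\|^2)$ times, where $F_i$ are the columns of the initial matrix.*

*Proof.* Consider one change, caused by the disjoint clusters $K_1,K_2,\dots$, and normalize $u$ to unit length. Let $T$ be $(q/10)$-random and put $\pi=(q/10)^\tau$. The events $K_l\subseteq T$ are independent and have probability at least $\pi$. With extra coins, we obtain independent Bernoulli($\pi$) variables $\delta_l\le\mathbf 1[K_l\subseteq T]$.

Put $v=\sum_l\delta_lP_{K_l}u\in V_T$ and $a=\pi u^\top Qu$. Then
$$\mathbb E\langle P_Tu,v\rangle=a,\qquad \mathbb E\|v\|^2\le\pi^2\|Qu\|^2+a\le a(\pi\|Q\|+1).$$
Since $\pi\|Q\|>2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|P_Tu\|^2\ge\frac{0.9\,\pi\|Q\|}{\pi\|Q\|+1}\ge0.6. \tag{8}$$

Now let $T$ be $q$-random, and divide it uniformly at random into $T_1,\dots,T_{10}$. Each $T_l$ is $(q/10)$-random. Let $\mathcal I$ be the event that $T$ is independent, so that $\mathbb P(\mathcal I)\ge3/4$. Write $\operatorname{vol}(K)=\det(F_K^\top F_K)$, with $\operatorname{vol}(\emptyset)=1$, and define
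$$\Psi=\mathbb E\Big[\mathbf 1_{\mathcal I}\Big(\sum_{l=1}^{10}\log\operatorname{vol}(T_l)-\log\operatorname{vol}(T)\Big)\Big].$$
Fischer's determinant inequality gives $\Psi\ge0$. Initially $F$ is an integer matrix, so $\operatorname{vol}(T)\ge1$ on $\mathcal I$. By Hadamard's inequality, the initial $\Psi$ is at most the sum in the statement.

For an independent $K$, the change multiplies $\operatorname{vol}(K)$ by $1-\frac34\|P_Ku\|^2\in[\frac14,1]$. By (8), it lowers $\Psi$ by at least
$$10\cdot\tfrac34\,(0.6-0.25)-\log4>1.\qquad\square$$

## 3. Performance analysis

We first bound the size of the dictionary. We then state a deterministic condition on $S$, prove recovery under it, and show that a random set satisfies it.

Assume from now on that $A$ is $q$-tolerant and $q\ge1/M$. Put
$$\Lambda=\tau^3\beta/\eta^2,\qquad D=\Lambda^{2\tau},\qquad\Delta=D^{3R+1}.$$
With $\ell=\log(10/q)$, we have $36\tau^4\ell\le\log\Delta=O(t^4\ell)$. Since $\ell=O(\log M)$, the choice of $t$ gives $t=O((\log M/\ell)^{1/5})$. Hence, for an absolute constant $C_0$,
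$$\log\Delta\le C_0(\log M)^{4/5}\ell^{1/5},\qquad M\le\Delta^t\le M^{C_0},\qquad \log M\le(\log\Delta)^2. \tag{9}$$

**Lemma 3.1.** *Algorithm 1 runs in time polynomial in $M$ and $L$. When it ends:*

*(a) every ball of integer radius $r$ has at most $D^r$ points;*

*(b) every index lies in $K_\alpha$ for at most $D$ atoms $\alpha$;*

*(c) $\sum_\alpha u_\alpha u_\alpha^\top\preceq DI$.*

*Proof.* Let $n_j$ be the largest number of clusters of size $j$ that contain one index. First fit uses at most $\tau n_j$ classes. If all these classes pass the test, then
$$\sum_{|K|=j}P_K\preceq\tau n_j\beta I, \tag{10}$$
where the sum is over clusters. Taking the trace against $P_{K'}$ shows that a cluster $K'$ is linked to at most $\tau^2\beta n_j/\eta^2=\Lambda n_j/\tau$ clusters of size $j$. Once all smaller sizes have passed, induction from $n_1=1$ gives
$$n_j\le\sum_{a=1}^{j-1}n_a\,\frac{\Lambda n_{j-a}}{\tau}\le\Lambda^{j-1}.$$

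Each pass therefore handles polynomially many sets. Each change of $F$ multiplies it by a rational matrix whose numerators and common denominator have $O(\log M)$ bits. With Lemma 2.1, this proves the time bound.

At the end, an index lies in at most $2\Lambda^{\tau-1}$ clusters. The clusters linked to a given cluster cover at most $2\Lambda^\tau$ indices. A ball of radius one thus has at most $1+4\Lambda^{2\tau-1}\le D$ points, which gives (a). Part (b) follows from $2\tau\Lambda^{\tau-1}\le D$. Summing (10) over $j$ gives (c). $\square$

**Lemma 3.2.** *Let $|W|\le\tau$, and let $\mathcal A$ be the set of atoms of a partition of $W$ into pairwise unlinked clusters.*

*(a) Every $v\in V_W$ has a unique expansion $v=\sum_{\alpha\in\mathcal A}g_\alpha u_\alpha$, and $\|g\|_1\le\tau\|v\|$.*

*(b) For every vector $\xi$, $\|P_W\xi\|\le\tau\max_{\alpha\in\mathcal A}|\langle u_\alpha,\xi\rangle|$.*

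*(c) If $W$ is divided into parts $W_l$ at pairwise distance at least $2$, and $h$ is supported on $W$, then $\sum_l\|Fh_{W_l}\|\le\tau\|Fh\|$.*

*Proof.* The atoms in $\mathcal A$ span $V_W$, and there are at most $\tau$ of them. By Gershgorin's theorem, their Gram matrix has least eigenvalue at least $1/4-\tau\eta\ge1/8$. Hence $\|g\|_1\le\sqrt{8\tau}\|v\|\le\tau\|v\|$, which is (a).

For (b), expand an arbitrary unit vector of $V_W$ and take its inner product with $\xi$. For (c), each cluster of the partition lies in one $W_l$. The expansion of $Fh$ is therefore the concatenation of the expansions of the vectors $Fh_{W_l}$, and (a) applies. $\square$

Let $G$ be the Gram matrix of the atoms. Write $G=G'+G''$, where $G'$ keeps the entries of absolute value greater than $\Delta^{-4}$. Note that $\Delta^{-4}\le\eta$. By Lemma 3.1(c), each row of $G$ has squared norm at most $\Delta$. Each row or column of $G'$ therefore has at most $\Delta^9$ nonzero entries, and $\ell_1$ norm at most $\Delta^5$.

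Define
$$\mathcal N_i=\{\alpha:K_\alpha\cap\mathbb B(i,3R)\ne\emptyset\},\qquad \mathcal L_i=\{\alpha':G'_{\alpha\alpha'}\ne0\text{ for some }\alpha\in\mathcal N_i\}.$$
Then $\mathcal N_i\subseteq\mathcal L_i$ and $|\mathcal N_i|\le\Delta$. An atom belongs to $\mathcal N_i$ for at most $\Delta$ indices $i$, and to $\mathcal L_i$ for at most $\Delta^{10}$ indices $i$. Call $z\in\mathbb R^n$ a *relation* if $\sum z_\alpha u_\alpha=0$.

**Definition 3.3.** A set $S$ is *good* if the following hold.

- **(G1)** Every ball of radius $3R$ contains at most $t$ points of $S$. Every atom belongs to $\mathcal L_i$ for at most $t$ indices $i\in S$.
- **(G2)** Every relation $z$ satisfies $\sum_{i\in S}\sum_{\alpha\in\mathcal N_i}|(G'z)_\alpha|\le\eta\|z\|_1$.
- **(G3)** Every connected set that meets $S$ and has at most $\tau$ elements is independent.

**Remark 3.4.** Condition (G2) takes the place of the null space property for LAD. A relation may have large coefficients near $S$, because the atoms are redundant. The condition only requires these coefficients to nearly cancel there.

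In Lemmas 3.5–3.7, $S$ is a good set.

**Lemma 3.5.** *For a relation $z$, put*
$$\theta_i=\tau\Big(\sum_{\alpha\in\mathcal N_i}|(G'z)_\alpha|+\eta\sum_{\alpha\in\mathcal L_i}|z_\alpha|\Big),\qquad\Theta=\sum_{i\in S}\theta_i.$$
*Then $\Theta\le\tau^2\eta\|z\|_1$. If $W\subseteq B\subseteq\mathbb B(i,2R)$ and $|W|\le\tau$, then*
$$\|P_WX_B(z)\|\le\theta_i. \tag{11}$$

*Proof.* By (G1) and (G2), $\Theta\le\tau(1+t)\eta\|z\|_1$, which gives the first claim.

Let $E$ be the set of atoms whose clusters are within distance one of $B$. Then $E\subseteq\mathcal N_i$. For an atom $\alpha$ with $K_\alpha\subseteq W$,
$$\langle u_\alpha,X_B(z)\rangle-(G'z)_\alpha=\sum_{\alpha'\in E}G''_{\alpha\alpha'}z_{\alpha'}-\sum_{\alpha'\notin E}G'_{\alpha\alpha'}z_{\alpha'}.$$
Every nonzero term on the right has $\alpha'\in\mathcal L_i$. Its matrix coefficient is at most $\eta$ in absolute value; in the second sum, this is because the two clusters are unlinked. Thus $|\langle u_\alpha,X_B(z)\rangle|\le\theta_i/\tau$, and Lemma 3.2(b) gives (11). $\square$

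Call $U$ *admissible* if every component of $S\cup U$ has at most $\tau$ elements. By (G1), a connected subset of $S$ has at most $t$ elements. So $\emptyset$ and $S$ are admissible.

For an admissible $U$, let $\mathcal W$ be the family of components of $S\cup U$ that meet $S$. For $W\in\mathcal W$, put $y_W:=Fe^*_W$ and choose $i_W\in S\cap W$. We measure the error of $U$ by
$$\mathcal E(U)=\sum_{W\in\mathcal W}\operatorname{dist}(y_W,V_{U\cap W}). \tag{12}$$

We next construct a feasible point of (6). Let $J=J(U)$, and let $J_W$ consist of the atoms of $J$ whose clusters lie in $W$. Expand $P_{U\cap W}y_W$ in $J_W$, and expand $y_W-P_{U\cap W}y_W$ in $J(W)$. Let $g^W$ be the sum of the two coefficient vectors. Put
$$g^*=\sum_{W\in\mathcal W}g^W,\qquad J^*=\bigcup_{W\in\mathcal W}J_W.$$
Distinct members of $\mathcal W$ are at distance at least $2$. With Lemma 3.2(a), this gives
$$X_W(g^*)=y_W,\qquad\|g^W\|_1\le2\tau\|y_W\|,\qquad\|g^*_{(J^*)^c}\|_1\le\tau\mathcal E(U). \tag{13}$$

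Let $g$ solve (6). Then $z=g-g^*$ is a relation. Below, $\theta_i$ and $\Theta$ refer to this relation, and $\theta_W=\theta_{i_W}$.

**Lemma 3.6.** *If $U$ is admissible, then*
$$\|z\|_1\le8\tau^3\mathcal E(U),\qquad\Theta\le8\tau^{-6}\mathcal E(U). \tag{14}$$
*Moreover, $\operatorname{supp}(g)\subseteq J$ if and only if $\mathcal E(U)=0$. In that case, $\sum g_\alpha c_\alpha=e^*$.*

*Proof.* Write
$$a=\|z_{J^c}\|_1,\qquad a'=\|z_{J\setminus J^*}\|_1,\qquad a^*=\|z_{J^*}\|_1,\qquad\sigma=\tau^3\eta\|z\|_1.$$
The objective in (6) is no larger at $g$ than at $g^*$. The triangle inequality and (13) give
$$\tau^2a+a'\le a^*+2\tau^3\mathcal E(U). \tag{15}$$

Fix $W\in\mathcal W$. Since $W$ is a component of $S\cup U$, the atoms of $J$ within distance one of $W$ are exactly those of $J_W$. In particular, $X_W(z_J)\in V_W$. By Lemma 3.2(a) and (11),
$$\|z_{J_W}\|_1\le\tau\|X_W(z_J)\|\le\tau\Big(\theta_W+\sum_{\alpha\notin J,\ d(K_\alpha,W)\le1}|z_\alpha|\Big).$$
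A cluster is within distance one of at most $t$ members of $\mathcal W$, because their points $i_W$ lie in one ball of radius $\tau+1$. Summing over $W$ gives
$$a^*\le\sigma+\tau^2a/2. \tag{16}$$

By (15) and (16), $\tau^2a/2+a'\le\sigma+2\tau^3\mathcal E(U)$. Therefore
$$\|z\|_1=a+a'+a^*\le2(\tau^2a/2+a')+\sigma\le3\sigma+4\tau^3\mathcal E(U).$$
Since $3\tau^3\eta\le1/2$, the first bound in (14) follows. Lemma 3.5 gives the second.

Suppose $g$ is supported on $J$. Then $X_W(g)\in V_{U\cap W}$, and $X_W(z)=X_W(g)-y_W$ lies in $V_W$. By (11), $\mathcal E(U)\le\Theta$, and (14) forces $\mathcal E(U)=0$.

Conversely, suppose $\mathcal E(U)=0$. Then $g=g^*$, which is supported on $J^*$. The vector $e=\sum g_\alpha c_\alpha$ is supported on the members of $\mathcal W$, and $Fe_W=Fe^*_W$ for each of them. By (G3), $e=e^*$. $\square$

**Lemma 3.7.** *Let $U$ be admissible, and let $U^+$ be the next set chosen by Algorithm 2. Then $U^+$ is admissible and $\mathcal E(U^+)\le\mathcal E(U)/2$.*

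*Proof.* **Step 1: admissibility.** Suppose a component of $S\cup U^+$ meets two different sets $U_B$. Take a shortest path in it between two different sets $U_B$. Its interior lies in $S$, so its length is at most $t+1\le\tau$. This contradicts the separation of maximal blocks.

Each component therefore has at most $t$ points of $U^+$. If it had more than $2t$ points, it would contain a connected set of $2t+1$ points, at least $t+1$ of them in $S$. This contradicts (G1).

**Step 2: large errors lie in blocks.** Call $W\in\mathcal W$ *heavy* if $\|y_W\|>2\theta_W$, and *light* otherwise. Let $W$ be heavy and put $i=i_W$. By (11) and (13), $m_j>\theta_i$ for every $j\in W$.

We claim that
$$j\in\mathbb B(i,R)\ \text{ and }\ m_j>\theta_i\quad\Longrightarrow\quad d(j,S)\le2\tau. \tag{17}$$
Indeed, suppose $j\in\mathbb B(i,R)$ and $d(j,S)>2\tau$. A connected set $W'\ni j$ with $|W'|\le\tau$ lies in $\mathbb B(i,2R)$. It is at distance at least $2$ from every member of $\mathcal W$, so $X_{W'}(g^*)=0$. Then (11) gives $m_j\le\theta_i$.

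Consider the class of $\{j:m_j>\theta_i\}$ that contains $W$. Suppose it contains a point at distance greater than $R/2=6\tau t$ from $i$. Take a chain from $i$ to that point, inside the class, with steps of length at most $\tau$. For each $l=0,\dots,t$, the chain has a point whose distance from $i$ lies in $[6\tau l,6\tau l+\tau)$. By (17), $S$ has a point whose distance from $i$ lies in $[6\tau l-2\tau,6\tau l+3\tau)$. These $t+1$ intervals are disjoint, which contradicts (G1).

The class therefore has diameter at most $R$, and it is a block. So every heavy $W$ lies in a maximal block.

**Step 3: the fit in one block.** Let $B$ be a maximal block that contains a heavy set. Put $i_B=i_W$ for one heavy $W\subseteq B$. Then $B\subseteq\mathbb B(i_B,R)$. Let $e^B$ be the restriction of $e^*$ to the heavy sets inside $B$. By (G1), its support $S_B$ has at most $t$ elements.

The heavy sets inside $B$ contribute exactly $Fe^B$ to $X_B(g^*)$. The other heavy sets lie in other maximal blocks and contribute nothing. By (13), a light set $W$ contributes a vector of norm at most $4\tau\theta_W$, and only if $d(W,B)\le1$. Thus (11) gives, for all $K\subseteq B$ with $|K|\le\tau$,
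$$\|P_K(X_B(g)-Fe^B)\|\le\omega_B:=\theta_{i_B}+4\tau\sum_{W\text{ light},\ d(W,B)\le1}\theta_W. \tag{18}$$
A point is within distance one of at most one maximal block. Each light set therefore occurs in at most $\tau$ of these sums, and
$$\sum_B\omega_B\le(1+4\tau^2)\Theta. \tag{19}$$

Take $K=U_B\cup S_B$ and $v=P_KX_B(g)$. By (18), $\|v-Fe^B\|\le\omega_B$. The choice of $U_B$ gives
$$\operatorname{dist}(v,V_{U_B})^2=\|v\|^2-\|P_{U_B}X_B(g)\|^2\le\|v\|^2-\|P_{S_B}X_B(g)\|^2=\operatorname{dist}(v,V_{S_B})^2\le\omega_B^2.$$
Hence some $h^B$ supported on $U_B$ satisfies $\|F(e^B-h^B)\|\le2\omega_B$.

**Step 4: summation.** With $B$ ranging over the blocks of Step 3,
$$e^*-\sum_Bh^B=\sum_B(e^B-h^B)+\sum_{W\text{ light}}e^*_W.$$
The vector $\sum_Bh^B$ is supported on $U^+$. Each summand on the right is supported on at most $\tau$ points of $S\cup U^+$. Split each summand among the components of $S\cup U^+$ and apply Lemma 3.2(c). With (19), (14) and $\tau\ge8$, we obtain
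$$\mathcal E(U^+)\le\tau\Big(2\sum_B\omega_B+2\Theta\Big)\le9\tau^3\Theta\le72\tau^{-3}\mathcal E(U)\le\tfrac12\mathcal E(U).\qquad\square$$

**Theorem 3.8.** *Let $A$ be rational and $q$-tolerant, with $q\ge1/M$ rational, and let $S$ be good. For every rational $b$ of the form (1), Algorithm 2 returns $x^*$ in time polynomial in $M$ and $L$. The degree of the polynomial is an absolute constant.*

*Proof.* We first show that $S$ is independent. Let $h$ be supported on $S$ with $Fh=0$. Apply Lemma 3.6 with $e^*=h$ and $U=S$. Here $\mathcal E(S)=0$, and the solution of (6) is $g=0$. Hence $h=0$.

So $e^*$ is the unique vector supported on $S$ with $Fe^*=Fb$. It is therefore rational, with polynomial bit length. Each squared distance in (12) is a ratio of Gram determinants formed from $y_W$ and columns of $F$. Consequently, for a fixed polynomial $\Gamma=\Gamma(M,L)$, we have $\mathcal E(\emptyset)\le2^\Gamma$, and every nonzero $\mathcal E(U)$ is at least $2^{-\Gamma}$. By Lemmas 3.6 and 3.7, the algorithm stops within $2\Gamma+2$ iterations with $e=e^*$. It then returns $x^*$.

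An iteration solves a rational linear program with $O(DM)$ variables. It examines at most $\Delta$ connected sets for each index, and at most $\Delta^t$ subsets of each maximal block. These numbers are polynomial by (9). Norms are compared through their squares, which are rational. Only the set $U^k$ passes from one iteration to the next, so bit lengths do not grow. $\square$

If we cut Algorithm 2 off after $2\Gamma+2$ iterations, the time bound also holds when $S$ is not good. It remains to show that a random set is good.

**Lemma 3.9.** *Let $H$ be an $M\times n$ matrix with entries at most $\nu$ in absolute value and squared column norms at most $v$. Let $S$ be $p$-random, and put*
$$Y=\sup_{\|z\|_1\le1}\big|\,\|(Hz)_S\|_1-p\|Hz\|_1\big|.$$
*Then, for $0<\lambda\le1/\nu$ and $a>0$,*
$$\mathbb P(Y\ge a)\le2n\exp(p\lambda^2v-\lambda a/4).$$

*Proof.* Let $\delta_i=\mathbf 1[i\in S]$, and let $\varepsilon_i$ be independent uniform signs. We use the following case of the contraction principle [19, Theorem 4.12]. If $\Phi$ is nonnegative, convex and increasing, and $\mathcal T\subset\mathbb R^M$ is bounded, then
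$$\mathbb E\,\Phi\Big(\tfrac12\sup_{w\in\mathcal T}\Big|\sum_i\varepsilon_i|w_i|\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{w\in\mathcal T}\Big|\sum_i\varepsilon_iw_i\Big|\Big).$$
Symmetrize, and then apply this principle conditionally on $S$. We get
$$\mathbb Ee^{\lambda Y/4}\le\mathbb E\exp\Big(\frac\lambda2\sup_{\|z\|_1\le1}\Big|\sum_i\varepsilon_i\delta_i|(Hz)_i|\Big|\Big)\le\mathbb E\exp\Big(\lambda\max_j\Big|\sum_i\varepsilon_i\delta_iH_{ij}\Big|\Big).$$
For $|x|\le1$, we have $\mathbb Ee^{x\varepsilon_i\delta_i}=1+p(\cosh x-1)\le e^{px^2}$. The last expectation is thus at most $2ne^{p\lambda^2v}$. Markov's inequality finishes the proof. $\square$**Theorem 3.10 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb Q^{M\times N}$ be $q$-tolerant for a given rational $q\ge1/M$. Let $S$ be $p$-random, where*
$$p\le\exp\big(-C(\log M)^{4/5}(\log(10/q))^{1/5}\big).$$
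*With probability at least $1-2/M-\sqrt p$, Algorithm 2 returns $x^*$ simultaneously for all rational $b=Ax^*+e^*$ with $\operatorname{supp}(e^*)\subseteq S$. It is deterministic, and its running time is a polynomial in $M$ and $L$ of absolute degree.*

*Proof.* Take $C=20C_0$, so that $p\le\Delta^{-20}$ by (9). By Theorem 3.8, it suffices to verify Definition 3.3.

*Condition (G1).* It asks $S$ to have at most $t$ points in each of $M+n\le2\Delta M$ fixed sets. Each of these sets has at most $\Delta^{10}$ elements. Since $\Delta^t\ge M$, the failure probability is at most
$$2\Delta M\,(p\Delta^{10})^{t+1}\le2\Delta^{-9}M^{-9}\le1/M.$$

*Condition (G2).* List each $\mathcal N_i$ in some order. For a positive integer $r\le\Delta$, let the $i$-th row of $H^{(r)}$ be the row of $G''$ indexed by the $r$-th element of $\mathcal N_i$. Use a zero row if there is no such element. The entries of $H^{(r)}$ are at most $\Delta^{-4}$ in absolute value. Each row of $G''$ is used at most $\Delta$ times, so the squared column norms are at most $\Delta^2$.

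Let $z$ be a relation with $\|z\|_1\le1$. Then $Gz=0$, so $G''z=-G'z$. Hence
$$\|H^{(r)}z\|_1\le\Delta\|G'z\|_1\le\Delta^6.$$
Apply Lemma 3.9 to every $H^{(r)}$, with $\lambda=\Delta^4$ and $a=\Delta^{-3}$. The total failure probability is at most $2\Delta^2Me^{1-\Delta/4}$. This is at most $1/M$, because $\log M\le(\log\Delta)^2$ and $\Delta>e^{1000}$. Outside this event, every such $z$ satisfies
$$\sum_{i\in S}\sum_{\alpha\in\mathcal N_i}|(G'z)_\alpha|=\sum_r\|(H^{(r)}z)_S\|_1\le\Delta(p\Delta^6+\Delta^{-3})\le\eta.$$

*Condition (G3).* Take a maximal family of pairwise disjoint dependent sets with at most $\tau$ elements each. Say it has $r$ members. Tolerance gives $3/4\le(1-q^\tau)^r$, so $r\le q^{-\tau}$. The union of the family has at most $D$ points, and it meets every dependent set with at most $\tau$ elements. If (G3) fails, $S$ has a point within distance $\tau$ of this union. The probability of that is at most $pD^{\tau+1}\le p\Delta\le\sqrt p$. $\square$

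## 4. Comparisons and applications

We say that $A$ is in *general position* if any $N$ of its rows are linearly independent.

### 4.1. Comparison with other methods

For a matrix of rank $N$, condition (3) forces $s+1<M/N$. Its left side is at most $\sigma_{\min}(A)$. The maximum on its right side is at least the largest row norm, which is at least $\sqrt{N/M}\,\sigma_{\min}(A)$. So (3) covers only boundedly many outliers when $M=O(N)$. This applies to Gaussian matrices too; the proof of [1, Theorem 3.6] omits a factor $\sqrt{s+1}$.

General position alone does not suffice for LAD or for the greedy method. Let
$$A=\begin{pmatrix}I_N\\ Z\end{pmatrix},$$
where $Z$ is a Cauchy matrix, scaled so that each column has $\ell_1$ norm below one. All minors of $Z$ are nonzero, so $A$ is in general position.

LAD fits the first $N$ observations exactly, because $\|Zx\|_1<\|x\|_1$ for $x\ne0$. After any least squares fit with nonzero residual, the normal equations show that the largest residual is among the last $M-N$ rows. The greedy method of [1] therefore discards at most one of the first $N$ rows, in its initial step. If it is run until the residual vanishes, it fits all the others exactly. Thus two outliers among the first $N$ rows defeat both methods.

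### 4.2. Erasures and outliers

**Corollary 4.1.** *Fix $c>0$. Let $A$ be rational and in general position, with $M\ge(1+c)N$ and $M\to\infty$. For a constant $C_c$, outliers with arbitrary values on a random set of rate $\exp(-C_c(\log M)^{4/5})$ can be corrected from rational data in deterministic polynomial time, with probability $1-o(1)$.*

*Proof.* Deleting at most $M-N$ rows preserves the rank. By Markov's inequality, $A$ is $q$-tolerant for $q=(M-N+1)/(4M)$. This is bounded below in terms of $c$. Apply Theorem 3.10. $\square$

**Corollary 4.2.** *For a sequence of rational matrices with $M\to\infty$, the following are equivalent.*

1. *The matrices are $q$-tolerant for some $q=M^{-o(1)}$.*
2. *For some $p=M^{-o(1)}$, there is an estimator that, with probability $1-o(1)$ over a $p$-random $S$, recovers $x^*$ from every rational $b$ of the form (1).*
3. *Statement 2 holds for a deterministic polynomial-time algorithm that is given a suitable $q$.*

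*Proof.* Assume statement 1. We may lower $q$ to the reciprocal of an integer. The right side of (4) is then $M^{-o(1)}$ and tends to zero, so Theorem 3.10 gives statement 3. Clearly statement 3 implies statement 2.

If deleting $S$ leaves rank below $N$, then $Ax$ is supported on $S$ for some $x\ne0$. The observation $b=0$ then arises from both $(x^*,e^*)=(0,0)$ and $(x^*,e^*)=(x,-Ax)$. No estimator succeeds on both. Hence statement 2 implies statement 1, with $q=p$ for large $M$. $\square$

### 4.3. A constant fraction of outliers

With a logarithmic factor of redundancy, Lemma 3.9 gives a simpler method that reaches every rate below one half.

**Theorem 4.3.** *Let $A$ be rational and $(1-\kappa)$-tolerant for a given rational $\kappa$. Positive row weights with the following property can be computed in deterministic polynomial time. If $p<1/2$ and $S$ is $p$-random, then with probability at least*
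$$1-2M\exp\Big(-\frac{(1-2p)^2}{1024\,\kappa}\Big),$$
*the vector $x^*$ is the unique weighted LAD solution for every $b$ of the form (1).*

*Proof.* Clear the denominators of $A$. Let $H$ be the orthogonal projection onto the range of the current weighted matrix. While some $H_{ii}>4\kappa$, halve row $i$.

To bound the number of steps, take a $\kappa$-random set of rows, conditioned on having rank $N$. Choose a basis $\mathcal B$ inside it by a fixed rule. Then $\mathbb P(i\in\mathcal B)\le4\kappa/3$. Let $A^{\mathcal B}$ be the square matrix formed by these rows. By the Cauchy–Binet formula, the potential
$$\log\det(A^\top A)-\mathbb E\log\big(\det(A^{\mathcal B})^2\big)$$
is nonnegative. It is initially bounded by a polynomial in the input length. Halving row $i$ multiplies $\det(A^\top A)$ by $1-\frac34H_{ii}$. It therefore lowers the potential by at least $3\kappa-\frac43\kappa\log4\ge\kappa$. Tolerance implies $\kappa\ge3/(4M)$, so the process ends in polynomial time.

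At the end, the entries of $H$ in absolute value and its squared column norms are at most $4\kappa$. Apply Lemma 3.9 with $a=1/2-p$ and $\lambda=a/(32\kappa)$. With the stated probability, every nonzero $h=Hh$ satisfies $\|h_S\|_1<\|h\|_1/2$. For $x\ne x^*$, take $h=A(x-x^*)$ in the weighted coordinates. Then
$$\|b-Ax\|_1-\|b-Ax^*\|_1\ge\|h_{S^c}\|_1-\|h_S\|_1>0.\qquad\square$$

By Chebyshev's inequality, a matrix in general position with $M\ge4N$ is $(1-4N/M)$-tolerant. Hence $M\ge C'N\log M/(1-2p)^2$ rows suffice for success probability $1-1/M$, where $C'$ is absolute. For such matrices, this replaces the cubic dependence on $N$ in [8] by a nearly linear one.

## 5. Conclusion

For rational data that are exact outside a random set, tolerance of random row deletions is the only property of the sampling matrix needed to correct $M^{1-o(1)}$ outliers in deterministic polynomial time. At this level of precision, the property is also necessary. For matrices in general position, any fixed fraction below one half can be corrected once $M$ is a large enough multiple of $N\log N$.

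We have not proved that a constant fraction can be corrected for every matrix in general position when $M=O(N)$. Our argument loses a subpolynomial factor there, because it controls a whole ball of the graph around each outlier.

## References

[1] Sun T, Cheng L, Jiang H. Greedy method for robust linear regression. Neurocomputing, 2017.

[2] Candès E J, Tao T. Decoding by linear programming. IEEE Transactions on Information Theory, 2005, 51(12): 4203–4215.

[3] Dwork C, McSherry F, Talwar K. The price of privacy and the limits of LP decoding. STOC, 2007.

[4] Papageorgiou G, Bouboulis P, Theodoridis S, Themelis K. Robust linear regression analysis: a greedy approach. arXiv:1409.4279, 2014.

[5] Tropp J A. On the conditioning of random subdictionaries. Applied and Computational Harmonic Analysis, 2008, 25(1): 1–24.

[6] Prange E. The use of information sets in decoding cyclic codes. IRE Transactions on Information Theory, 1962, 8(5): 5–9.

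[7] Bogdanov A, Chatterjee R, Li Y, Vasudevan P N. Decoding balanced linear codes with preprocessing. ITCS, 2026. arXiv:2510.14347.

[8] Diakonikolas I, Park J, Tzamos C. ReLU regression with Massart noise. NeurIPS, 2021. arXiv:2109.04623.

[9] Chandrasekaran G, Meka R, Stavropoulos K. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[10] Forster J. A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences, 2002, 65(4): 612–625.

[11] Hardt M, Moitra A. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[12] Garg A, Gurvits L, Oliveira R, Wigderson A. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. Geometric and Functional Analysis, 2018, 28: 100–145.

[13] Kelner J, Koehler F, Meka R, Rohatgi D. Feature adaptation for sparse linear regression. NeurIPS, 2023. arXiv:2305.16892.

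[14] Candès E J, Wakin M B, Boyd S P. Enhancing sparsity by reweighted $\ell_1$ minimization. Journal of Fourier Analysis and Applications, 2008, 14: 877–905.

[15] Wang Y, Yin W. Sparse signal reconstruction via iterative support detection. SIAM Journal on Imaging Sciences, 2010, 3(3): 462–491.

[16] Kovalev A A, Pryadko L P. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. Physical Review A, 2013, 87: 020304.

[17] Bravyi S, Haah J. Quantum self-correction in the 3D cubic code model. Physical Review Letters, 2013, 111: 200501.

[18] Talagrand M. Embedding subspaces of $L_1$ into $\ell_1^N$. Proceedings of the American Mathematical Society, 1990, 108(2): 363–369.

[19] Ledoux M, Talagrand M. Probability in Banach Spaces. Springer, 1991.
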